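# The Limits of Isotonicity in Military Campaign Games: Lower Bounds with One Commander or Almost Fair Battles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the state and action space reductions of McCarthy, Dahan, and White (2024), for their stochastic game of military campaigns, can be improved. We show that every game played on bounded registers embeds into a campaign that satisfies all their assumptions and has one commander per player, one axis per register, and five further axes. Consequently, for discount factors close to one, deciding whether a player holds 99% or 1% of the objectives is EXPTIME-complete. In the worst case, every deterministic algorithm needs as many steps as there are achievable states, up to a factor polynomial in the input length. With $k$ axes and $N$ achievable states, it needs $N^{1-O(1/k)}$ steps. These bounds rest on no complexity conjecture, and use battles with certain or nearly certain outcomes. We then show that, with many commanders, noise does not remove the difficulty. For every small fixed $\eta>0$, approximating the value for discount factors close to one remains EXPTIME-complete when each attack succeeds with probability $1/2\pm\eta$, depending on boundedly many objectives. Finally, we give a campaign whose equilibrium uses every reduced action at the initial state.

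*Key words:* campaign analysis; stochastic game; isotonicity; computational complexity

## 1. Introduction

### 1.1. Motivation

McCarthy, Dahan, and White (2024) model a military campaign as a discounted zero-sum stochastic game in which commanders contest objectives arranged along axes. They prove that the optimal value is isotone: a player never suffers from controlling more. They also reduce the state space to $N=\prod_x 2|x|$ achievable states, where $x$ ranges over the axes, and discard all orders away from the battle fronts. Value iteration on the reduced game solves their case study with five axes, but $N$ still grows exponentially with the number of axes.

There are good reasons to hope for more. Fronts move one objective at a time, all interactions between objectives are mutually reinforcing, and monotone structure often allows dynamic programs to skip most states. With one commander, the stage games are small as well. One may also expect the uncertainty of battles to wash out long chains of dependencies. This leads to our research question: *Can the structure of a campaign be exploited to approximate its value without examining essentially all achievable states?*

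### 1.2. Contributions

In the worst case, the answer is no. We first embed any game played on bounded registers into a campaign with one commander per player and unit losses (Theorem 1). The embedding spends one axis per register and only five further axes. Isotonicity is used in the proof: it is what compels both players to follow the simulation.

This economy yields a tight lower bound (Theorem 2). For a campaign described by $|I|$ bits, deterministic algorithms need $N/|I|^{O(1)}$ steps in the worst case, even to distinguish a 99% victory from a 99% defeat. With $k$ axes they need $N^{1-O(1/k)}$ steps. The bounds are unconditional, hold on random access machines, and use discount factors close to one. For horizons of polynomial length, the Strong Exponential Time Hypothesis implies that value iteration on the reduced game has the optimal exponent in $N$ (Corollary 1).

The battles in these campaigns have certain or nearly certain outcomes. Our second construction lies at the opposite extreme (Theorem 3). It has many commanders, every battle is a fair coin toss up to an arbitrarily small fixed bias, and each bias depends on boundedly many objectives. Approximating the value is still EXPTIME-complete, although the game is trivial without the bias.

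Section 2 reviews related work and Section 3 recalls the model. Section 4 presents the lower bounds. Section 5 shows on an explicit campaign that the action space reduction is tight too. Section 6 concludes, and Appendix A contains the proofs.

## 2. Literature Review

We know of no published lower bound for the campaign model. Succinctly described games and planning problems are EXPTIME-hard in general (Stockmeyer and Chandra 1979, Chandra et al. 1981, Littman 1997). Those reductions let a move overwrite variables arbitrarily. In a campaign, a player can only gain objectives by their own orders, and each gain can only help them. Such monotonicity has been used to speed up the solution of Markov decision processes (Bohy et al. 2014).

Unconditional bounds for games with $k$ components go back to Adachi et al. (1984), who obtained the exponent $(k-1)/4-\varepsilon$ for a pebble game on multitape Turing machines. Berkholz (2013) obtained $(k-2)/12-\varepsilon$ for existential pebble games. Both lose a constant factor in the exponent. Balasubramanian and Majumdar (2026) avoid such a loss for pushdown reachability, again on multitape machines, using circuits with very short gate addresses. To treat random access machines, we adapt the simulation by cyclic circuits of Heath et al. (2023) and Heath (2023). The single-use memory and the online routing in our Lemma 1 are their ideas. We include a proof because we need the simulation in the form of a game.

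Our constructions use other classical devices. Counting replaces negation, as in Berkowitz (1982), Immerman (1988), and Szelepcsényi (1988). Separate signals for a statement and its negation make a circuit monotone (Goldschlager 1977). Bundles of wires and expander graphs protect it against noise (von Neumann 1956, Pippenger 1985). Our contribution is to realize arbitrary games within the rules of a campaign, first with essentially no loss in the number of states, and then with almost no control over any single battle.

## 3. Problem Description

### 3.1. Campaign Model

We recall the model of McCarthy et al. (2024). A set $\mathcal O$ of objectives is partitioned into totally ordered axes. The axes are partitioned among commanders, in the same way for both players. A state $s\in\{1,2\}^{\mathcal O}$ records who controls each objective, and states are ordered componentwise.

**Actions:** Player 1 has a *line of control* to an objective if they hold all earlier objectives of its axis. Player 2 has one if they hold all later objectives. At each stage, each commander may give one order, on an objective of their axes to which they have a line of control. The order is to attack it if the opponent holds it, and to reinforce it otherwise. The players act simultaneously.

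**Transitions:** An attack by Player $i$ on $o$ succeeds with probability $\alpha^i_{o,s}$, multiplied by $1-\rho^{-i}_{o,s}$ if the opponent $-i$ reinforces $o$. Battles are independent. Since each of these numbers matters for only one value of $s_o$, we regard them as functions of the other objectives.

**Value:** The stage loss is $L(s)=\sum_o\ell_o\mathbf 1\{s_o=2\}$. Player 1 minimizes, and Player 2 maximizes, its expected sum discounted by $\gamma\in(0,1)$. The optimal value $V^*$ is the unique fixed point of Shapley's (1953) operator, and is the same for stationary and for history-dependent policies. In this article all losses $\ell_o$ equal 1. For an initial state $s^0$, the *normalized value*
$$\nu=(1-\gamma)V^*(s^0)/|\mathcal O|$$
is Player 2's discounted average share of the objectives.

**Assumption 1.** The probabilities $\alpha^i_{o,s}$ and $\rho^i_{o,s}$ do not decrease when Player $i$ controls more objectives.

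**Assumption 2.** For all $o$ and $s$, $\ \alpha^1_{o,s}(1-\rho^2_{o,s})+\alpha^2_{o,s}(1-\rho^1_{o,s})\le1$.

**Assumption 3.** In $s^0$, each axis reads $1\cdots1\,2\cdots2$ or $1\cdots1\,2\,1\,2\cdots2$, where the runs may be empty.

Play preserves the form in Assumption 3. The $N=\prod_x2|x|$ states of this form are called *achievable*. Theorem 1 of McCarthy et al. states that, under Assumptions 1 and 2, $s\preceq s'$ implies $V^*(s)\le V^*(s')$. We use it as follows.

**Dominance principle.** Suppose that, against every opposing action, one action makes each objective at least as likely to end up with the acting player as a second action does. Then deleting the second action does not change $V^*$.

Indeed, battles are independent and $V^*$ is isotone, so the second action is weakly dominated in the stage game defined by $V^*$. Hence $V^*$ remains the fixed point.

### 3.2. Computational Formulation

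An instance $I$ lists the axes, the commanders, $s^0$, $\gamma$, and the probabilities, with numbers in binary. A probability of Player $i$ is given either by a table over a listed set of objectives, or in the *product form* of the case study of McCarthy et al. (2024, Section 5.2):
$$1-(1-q)\prod_{U}(1-q_U).$$
Here $U$ ranges over those listed *support sets* that Player $i$ controls entirely. Their worked example has support sets of up to four objectives.

An *algorithm* is a deterministic program for the unit-cost word RAM, with the usual instructions and words of $O(\log(N+|I|))$ bits. Value iteration with rounded iterates approximates $\nu$ to within $2^{-|I|}$ in exponential time. All the approximation problems below therefore belong to EXPTIME.

## 4. Lower Bounds

### 4.1. Embedding Arbitrary Games

A *register game* has $d$ registers $x_1,\dots,x_d\in\{0,\dots,h\}$, initially zero, and a finite control graph with a start node. A node does one of the following:

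- it lets a specified player choose between two successors;
- it reads a specified register and branches on its value;
- it writes a specified value in a specified register;
- it ends the play with *win* or *lose*.

Player 1 wins if the play reaches *win*, and Player 2 wins otherwise. The *size* of the game is the largest of $d$, $h$, and the number of nodes. No monotonicity is required.

**Theorem 1.** *From a register game $G$ of size $n$, one can construct in time $n^{O(1)}$ a campaign that satisfies Assumptions 1–3. It has one commander per player, unit losses, $d$ axes of length $h$, and five further axes. Its probabilities lie in $\{0,1\}$ and have product form with support sets of at most four objectives. Moreover:*

*(i) For every $\gamma\in(0,1)$, $V^*(s^0)\le L(s^0)/(1-\gamma)$, with strict inequality if and only if Player 1 wins $G$.*

*(ii) For $\gamma=1-1/(300N)$, $\nu\le0.01$ if Player 1 wins $G$, and $\nu\ge0.99$ otherwise. This persists under a perturbation that puts all probabilities strictly between 0 and 1 and preserves the assumptions and the product form.*

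At each stage of the simulation, the two players capture one objective each, on different axes. The simulated states are thus pairwise incomparable, and on such states Assumption 1 imposes no restriction. The difficulty is to exploit this with small support sets and without storing each register twice, which would square the number of states. We store a single checksum instead, and we encode the control graph in the fronts of four axes. The perturbed campaigns in (ii) also meet the nondegeneracy conditions in Proposition 1 of McCarthy et al.

### 4.2. Optimality of the State Space Reduction

A register game with $m$ bits of storage can simulate a computation of nearly $2^m$ steps.

**Lemma 1.** *Let $d,b\ge1$ satisfy $2\le m:=db\le n$ and $2^b\le2n$, and let $w\le n^2$. Given a word RAM program and an input, each of length at most $n$, one can construct in time $n^{O(1)}$ a register game with $d$ registers and $h=2^b-1$. Player 1 wins it if and only if the program, run with $w$-bit words, accepts the input within $\lfloor2^{m-1}/(2w+3)\rfloor$ steps.*

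We call a campaign from Theorem 1(ii) *decisive*. To *decide* it is to determine whether $\nu\le0.01$ or $\nu\ge0.99$.

**Theorem 2.** *Deciding decisive campaigns is EXPTIME-complete. Moreover, there is an absolute constant $c$ such that:*

*(a) There is a family of decisive campaigns with $N\ge2^{|I|^{1/c}}$ such that every algorithm deciding them takes more than $N/|I|^c$ steps on infinitely many.*

*(b) For every $k>c$, there is a family of decisive campaigns with exactly $k$ axes and $|I|\le N^{c/k}$ such that every algorithm deciding them takes more than $N^{1-c/k}$ steps on infinitely many.*

*(c) Some algorithm decides every decisive campaign in $N|I|^c$ steps.*

*For every fixed rational $\gamma\in(0,1)$, the lower bounds (a) and (b) also hold for deciding whether $V^*(s^0)<L(s^0)/(1-\gamma)$ in the campaigns of Theorem 1(i).*

Thus no deterministic method, whether it aggregates states, prunes by isotonicity, or fits value functions, can guarantee an error below $0.49$ on all one-commander campaigns in time $N^{1-\delta}|I|^{O(1)}$ for a fixed $\delta>0$.

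The horizon $1/(1-\gamma)$ of a decisive campaign is of order $N$. For short horizons we use the Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi 2001). It asserts that for every $\delta>0$ there is a clause width for which satisfiability on $d$ variables cannot be decided in time $O(2^{(1-\delta)d})$.

**Corollary 1.** *Consider one-commander campaigns in which $1/(1-\gamma)$ is at most a fixed, sufficiently large polynomial in $|I|$. Value iteration on the reduced game approximates $\nu$ within $0.01$ in time $N|I|^{O(1)}$. Under SETH, no algorithm does so in time $N^{1-\delta}|I|^{O(1)}$, for any $\delta>0$.*

### 4.3. Almost Fair Battles

The embedding of Theorem 1 needs both players' attacks to succeed in lockstep, so it does not survive constant noise. The next result uses a different construction.

**Theorem 3.** *For every rational $\eta\in(0,1/4]$ there is a constant $K$ such that distinguishing $\nu\le(1-\eta)/2$ from $\nu\ge(1+\eta)/2$ is EXPTIME-complete for campaigns that satisfy Assumptions 1–3 and the following restrictions:*

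- *all losses equal 1 and all reinforcement probabilities equal 0;*
- *each axis has one objective, and each commander has at most two axes;*
- *each attack probability takes only the values $1/2-\eta$ and $1/2+\eta$, and is given by a table over at most $K$ objectives.*

*The discount factor is part of the input.*

If the probabilities did not depend on the state, such a campaign would be a sum of independent games with at most four states each. An arbitrarily small fixed amount of support between objectives therefore takes the problem from trivial to EXPTIME-complete.

The main obstacle is to let a player make a decision. No battle is reliable, and the opponent has a commander with nearly equal power on the same objectives. We use a large number of pairs of objectives, each pair under one commander. The total that a player holds in these pairs cannot be influenced, but its distribution between the two sides of the pairs can. Somewhat surprisingly, the distribution is controlled by the *weaker* player, who more often holds neither member of a pair and so more often chooses where to attack.

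## 5. Case Study

We now show that the action space reduction cannot be improved in general. McCarthy et al. retain only actions in which every commander gives an order at a front. They then accelerate value iteration by looking for pure equilibria and dominated actions.

Consider $C\ge1$ sectors, each with its own commander and $r\ge2$ beaches held by Player 2. Two further commanders are responsible for an airfield, held by Player 1, and a capital, held by Player 2. Each objective is its own axis and has loss 1. The following probabilities equal 1, and all others equal 0:

- Player 2's attack on the airfield, and Player 2's reinforcement of any beach;
- Player 1's attack on a beach, provided Player 1 holds the airfield;
- Player 1's attack on the capital, provided Player 1 holds some beach.

Assumptions 1–3 hold, since each objective can be captured by only one player. In the initial state, the reduced actions are the vectors $u,u'\in\{1,\dots,r\}^C$ of beaches attacked by Player 1 and reinforced by Player 2.

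The airfield falls at once, so Player 1 has one chance to land. They keep forever the beach attacked in each sector $j$ with $u_j\ne u'_j$. One stage later they take the capital, unless $u=u'$. Up to an additive constant, the stage game is therefore
$$A(u,u')=\frac{\gamma}{1-\gamma}\sum_{j=1}^C\mathbf 1\{u_j=u'_j\}+\frac{\gamma^2}{1-\gamma}\mathbf 1\{u=u'\}.$$

This symmetric matrix has constant row sums, so the uniform strategy is optimal for both players. It has full support, so any optimal strategy $\pi$ makes $A\pi$ a constant vector. The matrix is positive definite, being the sum of a positive semidefinite matrix and a positive multiple of the identity. Hence $\pi$ is uniform.

For every $\gamma$, the unique equilibrium of the reduced stage game thus uses all $r^C$ actions of each player. In particular, it is not pure, and no reduced action is weakly dominated.

## 6. Conclusion

We showed that the reductions of McCarthy et al. (2024) are essentially the best possible in the worst case. Isotonicity and the line-of-control structure do not allow a deterministic algorithm to avoid the achievable states, even with one commander. With many commanders, almost fair battles do not make the problem tractable either. Polynomial-time guarantees for approximate methods must therefore rest on further assumptions.

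Our results do not cover every regime. The tight bound uses nearly certain battles and a polynomial number of support sets per objective. Theorem 3 uses many commanders and tabulated probabilities, and does not give the exponent of $N$. We leave open the complexity of one-commander campaigns whose probabilities are bounded away from 0 and 1, and of those whose probabilities do not depend on the state.

## References

Adachi A, Iwata S, Kasai T (1984) Some combinatorial game problems require $\Omega(n^k)$ time. *J. ACM* 31(2):361–376.

Balasubramanian AR, Majumdar R (2026) Pushdown reachability requires $N^2$ time on multitape Turing machines. arXiv:2611.27814.

Berkholz C (2013) Lower bounds for existential pebble games and $k$-consistency tests. *Log. Methods Comput. Sci.* 9(4:2).

Berkowitz SJ (1982) On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto.

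Bohy A, Bruyère V, Raskin J-F (2014) Symblicit algorithms for optimal strategy synthesis in monotonic Markov decision processes. arXiv:1407.5396.

Chandra AK, Kozen DC, Stockmeyer LJ (1981) Alternation. *J. ACM* 28(1):114–133.

Gabber O, Galil Z (1981) Explicit constructions of linear-sized superconcentrators. *J. Comput. System Sci.* 22(3):407–420.

Goldschlager LM (1977) The monotone and planar circuit value problems are log space complete for P. *SIGACT News* 9(2):25–29.

Heath D (2023) Parallel RAM from cyclic circuits. arXiv:2309.05133.

Heath D, Kolesnikov V, Ostrovsky R (2023) Tri-state circuits: A circuit model that captures RAM. *Proc. CRYPTO*.

Hoory S, Linial N, Wigderson A (2006) Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43(4):439–561.

Immerman N (1988) Nondeterministic space is closed under complementation. *SIAM J. Comput.* 17(5):935–938.

Impagliazzo R, Paturi R (2001) On the complexity of $k$-SAT. *J. Comput. System Sci.* 62(2):367–375.

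Littman ML (1997) Probabilistic propositional planning: Representations and complexity. *Proc. AAAI*.

McCarthy JE, Dahan M, White CC III (2024) Dynamic operational planning in warfare: A stochastic game approach to military campaigns. arXiv:2403.00607.

Pippenger N (1985) On networks of noisy gates. *Proc. FOCS*.

Shapley LS (1953) Stochastic games. *Proc. Natl. Acad. Sci. USA* 39(10):1095–1100.

Stockmeyer LJ, Chandra AK (1979) Provably difficult combinatorial games. *SIAM J. Comput.* 8(2):151–174.

Szelepcsényi R (1988) The method of forced enumeration for nondeterministic automata. *Acta Inform.* 26:279–284.

von Neumann J (1956) Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 43–98.

## Appendix A. Proofs of Statements

### Proof of Theorem 1

*Step 1: One-sided tests.* We replace $G$ by a game $G'$ that has choice, win, and lose nodes, together with the following nodes, where $1\le r\le h$.

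- At $\mathrm{test}(j,r)$, Player 1 chooses between two successors. The first is available only if $x_j\ge r$.
- The node $\mathrm{up}(j,r,\sigma)$ is entered only with $x_j=r-1$ and $\sum_lx_l=\sigma$. It increases $x_j$ by one.
- The node $\mathrm{down}(j,r,\sigma)$ is entered only with $x_j=r$ and $\sum_lx_l=\sigma$. It decreases $x_j$ by one.

The control of $G'$ remembers the current node of $G$ and the sum $\sigma$ of the registers. To read $x_j$, Player 1 declares values $r_1,\dots,r_d$ in turn. Each positive $r_l$ must pass $\mathrm{test}(l,r_l)$, or Player 1 loses. The control retains only $r_j$ and the running total, and Player 1 loses unless the final total is $\sigma$.

Since $r_l\le x_l$ for all $l$, Player 1 survives exactly when all declarations are true. To write a register, we read it and then apply up or down nodes. Thus $G'$ has $n^{O(1)}$ nodes and the same winner as $G$.

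*Step 2: Drawing the control graph.* Number the nodes of $G'$ as $1,\dots,Q$, and place node $q$ at $(4q,4q,0)\in\mathbb Z^3$. Give each outgoing arc its own *port*, a neighbor of the node in one of these directions:

- $+e_1$ and $+e_2$ at test nodes and at choice nodes of Player 1;
- $-e_1$ and $-e_2$ at choice nodes of Player 2;
- $+e_1$ at up and down nodes.

Mark the nodes and ports in the square $\{0,\dots,4Q+4\}^2$. They form separated clusters of at most three points. The unmarked points are connected, and each marked point has an unmarked neighbor.

Number the arcs from 1. The route of arc $a$ steps to its port and climbs to height $a$. It then follows a simple horizontal path, whose interior lies above unmarked points, to the point above its head, and descends. Apart from nodes, routes meet only above a common head, where they all descend. So every route point that is not a node has a unique successor.

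Translate the drawing by $(1,1,1)$ and add a fourth coordinate $p_4=B-p_1-p_2-p_3$. Choose $B=n^{O(1)}$ so that all coordinates lie in $\{1,\dots,B-1\}$. Every step now has the form $p\to p+e_a-e_b$ with $a\ne b$. The two steps leaving a test node or a choice node of Player 1 share $b=4$. The two steps leaving a choice node of Player 2 share $a=4$.

*Step 3: The campaign.* There are four *control axes* of length $B$, $d$ *register axes* of length $h$, and a *reserve axis* of length $dh+299n'$, where $n'=4B+2dh$. Hence $|\mathcal O|=300n'$. Write $(a,r)$, $[j,r]$, and $\langle r\rangle$ for the $r$-th objective of control axis $a$, of register axis $j$, and of the reserve axis.

An axis is *at position* $r$ if Player 1 holds exactly its first $r$ objectives. A point $p$ and register contents $x$ are encoded by putting control axis $a$ at position $p_a$, register axis $j$ at position $x_j$, and the reserve axis at position $dh-\sum_jx_j$. The state $s^0$ encodes the start of $G'$.

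A *permit* of Player $i$ is a pair $(o,U)$ with target $o\notin U$. It is *active* if Player $i$ holds all of $U$. Let $f^i_{o,s}=1$ if Player $i$ has an active permit with target $o$, and $f^i_{o,s}=0$ otherwise. Set
$$\alpha^i_{o,s}=\rho^i_{o,s}=f^i_{o,s}.$$
This is the product form with $q=0$ and $q_U=1$, and Assumption 1 holds. Assumption 2 holds at every state, because $f(1-f')+f'(1-f)\le1$ for all $f,f'\in[0,1]$.

Let $U^1(p)=\{(a,p_a):a\le4\}$ and $U^2(p)=\{(a,p_a+1):a\le4\}$. For each step $p\to p+e_a-e_b$ of the drawing, we *issue at $p$* the permits
$$\big((a,p_a+1),\,U^1(p)\setminus\{(a,p_a)\}\big)\quad\text{and}\quad\big((b,p_b),\,U^2(p)\setminus\{(b,p_b+1)\}\big)$$
to Players 1 and 2, respectively. We make three amendments at nodes $p$.

1. At $\mathrm{test}(j,r)$, add $[j,r]$ to the set in Player 1's permit for the first successor.
2. At $\mathrm{up}(j,r,\sigma)$, let $o^1=[j,r]$ and $o^2=\langle dh-\sigma\rangle$. At $\mathrm{down}(j,r,\sigma)$, let $o^1=\langle dh-\sigma+1\rangle$ and $o^2=[j,r]$. In both cases, issue $(o^i,U^i(p))$ to Player $i$, and add $o^i$ to the set in Player $i$'s permit for the outgoing step.
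3. At a win node, issue $(o,U^1(p))$ to Player 1 for every $o$ on the reserve axis.

Every set has at most four objectives.

*Step 4: The dynamics.* Call a state *legal* if it encodes a configuration that can occur when $G'$ is played along the routes. At an up or down node, this includes the configurations before and after the update. States obtained from a legal state at a win node by advancing the reserve axis are also legal.

Consider a legal state with control point $p$, and an active permit issued at $p'\ne p$. We claim that its owner has no line of control to its target.

If the target is not on a control axis, the permit's set contains $U^i(p')$. Activity then gives $p\ge p'$ or $p\le p'$ coordinatewise. This is impossible, as both points have coordinate sum $B$.

If the permit is Player 1's with target $(a,p'_a+1)$, activity gives $p_b\ge p'_b$ for all $b\ne a$. Hence $p_a<p'_a$, so Player 2 holds $(a,p'_a)$ and blocks the line of control. The case of Player 2 is symmetric, which proves the claim.

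Only the permits issued at $p$ therefore matter. They give the two players targets on different axes, so no reinforcement stops a permitted attack. A permitted attack succeeds surely, and every other order has no effect. The permitted attacks are as follows.

- At a route point that is not a node, each player has exactly one. Together they execute the step.
- At a choice or test node, the chooser has one for each available successor, and the opponent has exactly one. Together they execute the chosen step.
- At an up or down node, Player $i$ can at first capture only $o^i$. These two captures execute the update. They also activate the two permits that execute the outgoing step at the next stage.
- At a win node, Player 1 can advance along the reserve axis until its end, and Player 2 has none.
- At a lose node, neither player has any.

By the dominance principle, we may require each player to make a permitted attack at a legal state whenever one exists. Play then stays in the legal states and follows $G'$.

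*Step 5: The value.* Until a win node is reached, Player 1 holds exactly $B+dh$ objectives. The loss is then constant and equals $L(s^0)\ge299n'$. Afterwards it drops strictly and never rises. This proves (i), and shows that $\nu\ge299/300$ if Player 1 does not win $G$.

If Player 1 wins $G$, they can reach a win node and capture the reserve axis without repeating a state. This takes at most $H=N$ stages, after which the loss is at most $n'$. With $\gamma=1-1/(300H)$,
$$\nu\le(1-\gamma^H)+1/300\le2/300.\tag{1}$$

Finally, let $\kappa=(1-\gamma)/1200$, and use $q=\kappa$ and $q_U=1-\kappa$, keeping $\rho^i=\alpha^i$. The assumptions still hold. Each probability lies in $(0,1)$ and moves by at most $\kappa$. At most two battles occur per stage, so each transition law moves by at most $4\kappa$ in total variation. By the contraction property of Shapley's operator, $\nu$ moves by at most $4\kappa/(1-\gamma)=1/300$. This proves (ii). $\square$

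### Proof of Lemma 1

Throughout, "polynomial" means $n^{O(1)}$ with an absolute exponent. Let $T=2^{m-1}$.

*Step 1: Reading each word once.* We represent the computation by words $z_0,\dots,z_T$ of polynomial length, with the following properties.

- The word $z_t$ contains $t$. For $t<T$, it also contains an address $a_t$, with either $a_t\le t$ or $a_t=T+t$ (a dummy address).
- The addresses $a_t$ are distinct.
- A fixed polynomial-size circuit computes $z_{t+1}$ from $z_t$ and, if $a_t\le t$, from $z_{a_t}$.
- The word $z_0$ is known, and $z_T$ records whether the program has accepted.

To achieve this, store the memory as a binary tree of depth $w$, in which missing subtrees represent zeros. Each tree node occupies a field of one word, and a pointer to the node is the index of that word. Each word also holds the processor state, the pointer to the root, and space for one root-to-leaf path. The program and its input are wired into the circuit.

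An instruction accesses at most one memory cell, and takes $2w+3$ steps. We use $w+1$ steps to read the path to that cell, one to execute the instruction, and $w+1$ to write a fresh copy of the path from the leaf upward. Steps that need no read use the dummy address. Every node that is read is replaced, so no word is requested twice. Once the program halts or exhausts its budget, the remaining steps are idle.

*Step 2: A self-avoiding walk.* A *site* is a pair $(g,y)$, where $g$ is one of polynomially many tags and $0\le y<2^m$. Two sites are *adjacent* if their second components are equal, differ by one, or differ in one binary digit.

For $0\le i\le m$, let $u_i(t)$ be the number formed by the first $i$ of the $m$ digits of $a_t$. Define
$$r_i(t)=|\{t'<t:u_i(t')=u_i(t)\}|,\qquad y_i(t)=2^{m-i}u_i(t)+r_i(t).$$
As the addresses are distinct, $r_i(t)<2^{m-i}$. Hence each $y_i$ is injective, $y_0(t)=t$, and $y_m(t)=a_t$. For $i<m$, let $\beta_i(t)$ be digit $i+1$ of $a_t$. Let $y_{i,j}(t)$ be $y_i(t)$ with its $j$ lowest digits replaced by those of $y_{i+1}(t)$.

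For $t=0,\dots,T-1$ in turn, the walk visits:

1. the site $(\mathrm{home},t)$;
2. for $i=0,\dots,m-1$, the site $((\mathrm{count},i),y_i(t))$, followed by the sites $((\mathrm{move},i,j,\beta_i(t)),y_{i,j}(t))$ for $j=1,\dots,m$;
3. the site $(\mathrm{fetch},a_t)$;
4. the sites of item 2 in reverse order, with primed copies of their tags.

It ends at $(\mathrm{home},T)$. Consecutive sites are adjacent.

No site is visited twice. This is clear except for move sites, so suppose that $t<t'$ share the site with indices $i,j$. The first $i$ digits of $y_{i,j}$ form $u_i$, and the tag contains $\beta_i$. Hence $u_{i+1}(t)=u_{i+1}(t')$. Every request counted in $r_{i+1}(t')-r_{i+1}(t)$ is also counted in $r_i(t')-r_i(t)$, so
$$0<y_{i+1}(t')-y_{i+1}(t)\le y_i(t')-y_i(t).$$
The last difference is less than $2^j$, because the digits above the $j$ lowest agree. The middle difference is a multiple of $2^j$, because the $j$ lowest digits agree. This is a contradiction.

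The walk leaves a *record* at each site. It contains the site, $z_t$, the numbers $y_i(t)$ computed so far, and the fetched word once it is available. At a count site it also contains, for $\beta=0,1$, the number of $t'\le t$ with $u_i(t')=u_i(t)$ and $\beta_i(t')=\beta$. These counts determine $y_{i+1}(t)$.

Each record is computed from the preceding record and at most one earlier record. A count record with $r_i(t)>0$ uses the record at $((\mathrm{count},i),y_i(t)-1)$. A fetch record with $a_t\le t$ uses the record at $(\mathrm{home},a_t)$.

Define the *reference* of a record to be the site consulted in computing its successor, or its own site if none is consulted. The last record has no reference. The reference can be computed from the record, and it is adjacent to the successor's site.

Pad the records to a common polynomial length. There is then a polynomial-size NAND circuit $\Phi(\xi,\zeta)$ that outputs a record and a *check bit*, which is 1 exactly when the site of $\zeta$ is the reference of $\xi$. Since sites are distinct, it can be chosen so that:

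(∗) If $\xi$ and $\zeta$ are records of the walk and the check bit is 1, then the output record is the successor of $\xi$.

*Step 3: The game.* The registers hold $y$ in base $2^b$. The control holds a tag $g$, an index $j$, and a bit $\beta$. Together they form Player 1's *claim*: the walk visits $(g,y)$, and bit $j$ of the record there is $\beta$. The first claim is that the acceptance bit at $(\mathrm{home},T)$ is 1.

A claim at $(\mathrm{home},0)$ is checked directly, and the play ends. At any other site, Player 1 names two adjacent sites. Each is named by a tag and one of the $m+3$ operations on $y$: keep it, add or subtract one modulo $2^m$, or flip a digit. Player 2 then has two options.

- Player 2 selects a named site. The registers move to it, and Player 1 makes a claim of their choice about the first bit there.
- Player 2 selects an output of $\Phi$ to dispute. This is the check bit, asserted to be 1; or bit $j$, asserted to be $\beta$; or a bit of the site field, asserted to agree with $(g,y)$.

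A dispute descends through $\Phi$. If a gate is asserted to be 1, Player 1 picks an input and asserts that it is 0. If a gate is asserted to be 0, Player 2 picks an input, which is asserted to be 1. When a bit of the first or second argument is reached, the registers move to the first or second named site, and the assertion becomes the new claim. Operations on $y$ are performed one register at a time, so the control has polynomial size.

Player 1 wins from a true claim by naming the preceding site and its reference, and making only true assertions. Each new claim is true and concerns an earlier record.

Conversely, we show by induction on $R$ that a claim from which Player 1 can force a win within $R$ rounds is true. Claims at $(\mathrm{home},0)$ are checked directly. At other sites, Player 2's first option shows that both named sites carry records $\xi$ and $\zeta$. By the induction hypothesis, every assertion about an input bit from which Player 1 wins in the remaining rounds is true of $(\xi,\zeta)$. By induction over the gates, so is every such assertion about a gate. Hence the check bit of $\Phi(\xi,\zeta)$ is 1, and its output record has site $(g,y)$ and bit $j$ equal to $\beta$. By (∗), the claim is true.

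The game is finite, so a player who can force a win can do so in boundedly many rounds. This completes the proof. $\square$

### Proof of Theorem 2

For a language in EXPTIME, apply Lemma 1 with $b=1$, $d=n$, and $w=n^2$, where $n$ is a sufficiently large polynomial in the input length. Then apply Theorem 1. This proves hardness, and membership was noted in Section 3.2.

For (a) and (b), parse every string $\omega$ as a program followed by padding, and let $n=|\omega|$ be large. Take
$$(d,b)=(n,1)\ \text{ for (a)},\qquad(d,b)=(k-5,\lceil\log_2n\rceil)\ \text{ for (b)}.$$
Let $m=db$ and $w=m^2$. Let $I_\omega$ be the campaign obtained from Lemma 1 and Theorem 1 for the program in $\omega$, run on the input $\omega$. These campaigns form the two families.

There is an absolute constant $c_0\ge2$ such that $I_\omega$ is built in at most $n^{c_0}$ steps and $n\le|I_\omega|\le n^{c_0}$. The register axes contribute a factor $(2h)^d$ to $N$, which lies between $2^m$ and $n2^m$ for large $n$. Each other axis has length at most $n^{c_0}$. Hence
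$$2^m\le N\le2^mn^{6c_0}.\tag{2}$$
Take $c\ge12c_0+6$. For large $n$ we have $n^{c_0}\le2^m/n^3$ in both cases, using $k>c$ in (b).

Suppose an algorithm decides all but finitely many $I_\omega$ within $2^m/n^3$ steps. Let $\mathcal D$ be the program that builds $I_\omega$ from $\omega$, runs this algorithm, and accepts exactly when $\nu\ge0.99$. Words of $m^2$ bits suffice for large $n$, since $\log(N+|I_\omega|)=O(m)$. The program $\mathcal D$ takes $O(2^m/n^3)$ steps, which for large $n$ is below the budget $\lfloor2^{m-1}/(2m^2+3)\rfloor$ of Lemma 1.

Let $\omega$ be a long padded encoding of $\mathcal D$. Then $\mathcal D$ accepts $\omega$ if and only if Player 1 loses the register game. By Lemma 1, this happens if and only if $\mathcal D$ does not accept $\omega$, a contradiction. So every algorithm takes more than $2^m/n^3\ge N/n^{6c_0+3}$ steps on infinitely many $I_\omega$.

In (a), $|I_\omega|\ge n$ gives the bound $N/|I|^c$, and $N\ge2^n\ge2^{|I|^{1/c}}$. In (b), $N\ge n^{k-5}\ge n^{k/2}$, so $n\le N^{2/k}$. This gives both $|I|\le N^{c/k}$ and the bound $N^{1-c/k}$. For fixed $\gamma$, the same argument applies with Theorem 1(i) in place of Theorem 1(ii).

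For (c), round the probabilities to $\{0,1\}$ and generate the legal states from $s^0$ by making permitted attacks. There are at most $N$ of them, each with at most two successors. Backward induction on this graph determines whether Player 1 can force a drop in the loss. This takes $N|I|^{O(1)}$ steps, and we enlarge $c$ if necessary. $\square$

### Proof of Corollary 1

With one commander, each player has at most twice as many reduced actions as there are axes, and each pair of actions leads to at most four states. An iteration with rounding therefore costs $N|I|^{O(1)}$, and polynomially many iterations suffice.

Given a CNF formula on $d$ variables, consider the register game with $h=1$ in which Player 1 writes an assignment, Player 2 picks a clause, and the control checks that clause. Player 1 wins exactly when the formula is satisfiable. All plays have polynomial length, so (1) holds with a polynomial $H$ and $\gamma=1-1/(300H)$. The campaign has polynomial size, and $N$ is $2^d$ times a polynomial. An algorithm with running time $N^{1-\delta}|I|^{O(1)}$ would thus decide satisfiability in time $O(2^{(1-\delta/2)d})$ for every fixed clause width, contradicting SETH. $\square$

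### Proof of Theorem 3

Write $p=1/2-\eta$ and $\bar p=1/2+\eta$. Reinforcement has no effect, so by the dominance principle we may require every commander to attack whenever they can.

*Step 1: A game of signals.* Alternating polynomial space equals EXPTIME (Chandra et al. 1981). Fix an alternating one-tape machine that accepts an EXPTIME-hard language in polynomial space. We may assume that it has at most two moves per configuration and that its first move is deterministic. We may also assume that, on the given input, it always halts on its first cell within $T_0$ steps, where $\log T_0$ is polynomial.

Its configurations $C_t$ are strings of polynomial length over a fixed alphabet $\Sigma$. Each cell of $C_{t+1}$ is a function of three cells of $C_t$ and two bits $b^1_t,b^2_t$. Player 1's bit $b^1_t$ resolves existential moves, and Player 2's bit $b^2_t$ resolves universal moves. Halted configurations do not change. Call Player 1 the *winner* if the input is accepted, and Player 2 otherwise. The winner can choose their bit as a function of $C_t$ so that, for all $t\ge T_0$, the first cell shows acceptance if the winner is Player 1 and does not otherwise.

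We use three kinds of Boolean *signals*:

- a signal $(j,\sigma)$ is true at time $t$ if cell $j$ of $C_t$ holds $\sigma$;
- a *choice signal* $[i,b]$ is true at time $t$ if $b^i_t=b$;
- an *output signal* is false at time 0, and is true at time $t+1$ if the first cell of $C_t$ shows acceptance.

We take enough output signals that they form at least a fraction $1-\eta/32$ of all $Z$ signals. Each signal $z$ other than a choice signal is, at time $t+1$, a monotone function $f_z$ of at most $R=3|\Sigma|+4$ signals at time $t$. For $(j,\sigma)$, this function is the disjunction, over the local patterns that produce $\sigma$, of the conjunction of the signals describing the pattern.

Call a signal *favorable* if it is true and the winner is Player 1, or false and the winner is Player 2. All output signals are favorable after time $T_0$. Each signal is represented by a *bundle* of $M$ objectives, where $M$ is a perfect square chosen below.

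*Step 2: Choice bundles.* Pair the objectives of $[i,0]$ with those of $[i,1]$, and give each pair its own commander. On these objectives, Player $i$ attacks with constant success probability $p$, and the opponent with $\bar p$. Assumptions 1 and 2 hold.

The number of objectives that Player $i$ holds in a pair has the transition probabilities
$$0\to1:\ p,\qquad1\to0:\ \bar p^2,\qquad1\to2:\ p^2,\qquad2\to1:\ \bar p,$$
and otherwise stays unchanged. These do not depend on which member is attacked. The $M$ counts are therefore independent Markov chains, whatever the policies.

Their stationary law satisfies $\pi_0p=\pi_1\bar p^2$ and $\pi_2\bar p=\pi_1p^2$. Computing the mean count after one step, Player $i$'s stationary share $\mu$ of a pair satisfies
$$2\mu=\pi_0p+2\pi_1p+\pi_2(1+p)=2p-\pi_0p+\pi_2\bar p=2p-2\eta\pi_1.$$
Set $g=\eta\pi_1/4$, so that $0<g\le\eta/4$ and $\mu=p-4g$.

Assign thresholds $\theta_{[1,b]}=p-2g$ and $\theta_{[2,b]}=1-(p-2g)$, and let $\theta_z=1/2$ for all other signals. A bundle $z$ is *secure for Player 1* if Player 1's share of it is at least $\theta_z+g$. It is *secure for Player 2* if that share is at most $\theta_z-g$.

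Let $M\ge4/g$ and $\varepsilon=\exp(-g^2M/2)$. In the initial state, let the number of pairs with count $l$ be within 1 of $\pi_lM$. In pairs with count 1, let Player $i$ hold the member in $[i,0]$. We obtain two facts.

**(F1)** *Player $i$ can make either of the bundles $[i,0]$, $[i,1]$ secure for themselves at the next stage, except with probability $\varepsilon$.* To do so, they attack each objective of that bundle that they do not hold. Given the state and both actions, they then hold each of its objectives independently with probability at least $p$. By Hoeffding's inequality, their share is at least $p-g$, except with probability $\varepsilon$.

**(F2)** *At any given stage, one of the bundles $[i,0]$, $[i,1]$ is secure for the opponent, except with probability $\varepsilon$.* The initial empirical law of the counts is within $2/M$ of $\pi$ in total variation, and this distance does not increase in expectation of laws under the common transition matrix. So Player $i$'s expected share of the two bundles is always within $2/M\le g/2$ of $\mu$. By Hoeffding's inequality, this share is at most $\mu+g=p-3g$, except with probability $\varepsilon$. Their share of one of the bundles is then at most $p-3g$.

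From every count, the next count is positive with probability at least $p$. Hence $\pi_1+\pi_2\ge p$. It follows that initially $[i,0]$ is secure for Player $i$, and $[i,1]$ is secure for the opponent.

*Step 3: The other bundles.* Each remaining objective has its own commander. Initially, each of these bundles is held entirely by Player 1 if its signal is true, and by Player 2 otherwise.

For every square $M$, there is an explicit 8-regular multigraph on $M$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ (Gabber and Galil 1981; see Hoory et al. 2006, Section 8). A fixed power of it is $D$-regular and has normalized nontrivial eigenvalues of absolute value at most $\lambda$, where $R\lambda^2/(4g^2)\le1/8$. The degree $D$ depends only on $\eta$. Identify each bundle with the vertex set.

An objective $o$ of bundle $z$ *reads* an input signal $z'$ as true if Player 1's share of the $D$ neighbors of $o$ in bundle $z'$ exceeds $\theta_{z'}$. Let $f_o(s)\in\{0,1\}$ be $f_z$ applied to these readings. It depends on at most $K=RD$ objectives, and it is nondecreasing in Player 1's holdings. Writing $s[o\to i]$ for $s$ with $o$ given to Player $i$, set
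$$\alpha^1_{o,s}=p+2\eta f_o(s[o\to2]),\qquad\alpha^2_{o,s}=\bar p-2\eta f_o(s[o\to1]).$$
Monotonicity of $f_o$ gives Assumption 1. It also gives $\alpha^1_{o,s}+\alpha^2_{o,s}\le1$, which is Assumption 2. Whoever holds $o$ now, Player 1 holds it at the next stage with probability $p+2\eta f_o(s)$.

By the eigenvalue bound, the shares seen in a bundle by the $M$ readers have mean squared deviation at most $\lambda^2/4$ from its true share. If the bundle is secure for a player, then at most a fraction $\lambda^2/(4g^2)$ of the readers read it in favor of the other player.

**(F3)** *Suppose all favorable signals are secure for the winner at time $t$. Let $z$ be a signal, other than a choice signal, that is favorable at time $t+1$. Then the winner's share of $z$ at time $t+1$ is at least $1/2+5\eta/8$, except with conditional probability $\varepsilon$.* Indeed, at least $7/8$ of the objectives of $z$ read all favorable inputs correctly. Since $f_z$ is monotone, each of them goes to the winner with probability $\bar p$. Each of the others does so with probability at least $p$. The expected share is therefore at least $1/2+3\eta/4$, and we apply Hoeffding's inequality with deviation $g/2\le\eta/8$. In particular, $z$ is secure for the winner, since $5\eta/8\ge g$.

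*Step 4: The winner's policy.* The winner maintains a virtual play $(C_t,b^1_t,b^2_t)$ in which every favorable signal is secure for them. This holds at time 0 with $(b^1_0,b^2_0)=(0,1)$. These two bits are irrelevant, because the first move is deterministic.

At stage $t$, the winner computes $C_{t+1}$ and takes their own next bit from the winning strategy. This determines which of their two choice signals is favorable at time $t+1$, and they secure it by (F1). After observing the next state, they use (F2) to find a choice bundle of the opponent that is secure for the winner. They *define* the opponent's next bit so that this signal is the favorable one. By (F3), the remaining favorable signals are secure as well. If any of these events fails, the winner plays arbitrarily from then on.

Let
$$1-\gamma=\frac{\eta}{32(T_0+1)},\qquad T_1=\left\lceil\frac{\ln(32/\eta)}{1-\gamma}\right\rceil,$$
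and choose $M$ so that $ZT_1\varepsilon\le\eta/32$. Since $\log T_1$ is polynomial, so are $M$ and the whole construction.

Each stage involves at most $Z$ of the events above. So, with probability at least $1-\eta/32$, none fails up to time $T_1$. In that case the winner holds a share of at least $1/2+5\eta/8$ of every output bundle at all times $T_0<t\le T_1$. The weights $(1-\gamma)\gamma^t$ of these times sum to at least $1-\eta/16$. Against every opposing policy, the winner's expected discounted share of all objectives is thus at least
$$\Big(\frac12+\frac{5\eta}8\Big)\Big(1-\frac\eta{32}\Big)^2\Big(1-\frac\eta{16}\Big)\ge\frac{1+\eta}2 .$$
Hence $\nu\le(1-\eta)/2$ if the input is accepted, and $\nu\ge(1+\eta)/2$ otherwise. Membership in EXPTIME was noted in Section 3.2. $\square$
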